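\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{algorithm, algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\mprob}{\mathbb{P}}
\newcommand{\gs}{\gamma^*}
\newcommand{\gh}{\widehat{\gamma}}
\newcommand{\cb}{\bar{c}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\med}{median}

\title{Short Proofs of Support Recovery for Training Set Debugging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Zhu, and Loh showed that a Lasso locates the corrupted labels in a linear regression, and that it can be tuned without knowing the noise level by halving the penalty until a residual test is passed. We give short proofs of both results. Support recovery follows from one comparison of objective values, with no dual witness and no restricted problem. The tuning guarantee follows from one identity for least squares residuals and one event for the noise, in place of a chain of seven lemmas. The argument also removes the upper bound on the size of the corruptions, the quadratic dependence of the sample size on the dimension, and the union bound over iterations.

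\medskip
\noindent\textbf{Keywords:} Lasso $\cdot$ Outlier Detection $\cdot$ Leverage $\cdot$ Tuning Parameter Selection
\end{abstract}

\section{Introduction}

When some labels in a training set are wrong, one often wants to know which ones. Zhang et al.~\cite{zzl} studied this ``debugging'' problem for linear regression with a contaminated data pool and a trusted one. As in She and Owen~\cite{she} and Nguyen and Tran~\cite{nguyen}, each suspect label receives a shift parameter, and the shifts are penalized. Theorems 2 and 3 of~\cite{zzl} show that a suitable $\ell_1$-penalty flags exactly the corrupted points. Their Theorem 7, which they call their main result, shows that such a penalty can be found from the data. We prove all three theorems from scratch. The only probabilistic tools are the inequalities of Chebyshev and Hoeffding and the sub-Gaussian tail bound.

Our \emph{first contribution} is a direct proof of support recovery. The statement is a case of classical Lasso theory, for which several proofs are known. The primal-dual witness method of Wainwright~\cite{wainwright}, used in~\cite{zzl}, solves a restricted problem, builds a dual vector, checks strict feasibility, and then needs a uniqueness lemma. Tropp~\cite{relax, corrigendum} characterizes the restricted minimizer and perturbs it. Van de Geer and B\"uhlmann~\cite[Lemmas 6.1 and 6.2]{vdg} perform block elimination on the KKT system in the noiseless case. We instead write down a linear map that strictly improves every vector whose support is not contained in the true one. The closest earlier argument is Tropp's analysis of noiseless basis pursuit~\cite{greed}, from which we take the idea that incoherence makes this map an $\ell_1$-contraction. The orthogonal decomposition we use also appears in~\cite{relax, vdg}.

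Our \emph{second contribution}, where most of the saving lies, is a new proof of the tuning guarantee. The only earlier proof we know is the original one~\cite[Lemmas 6--12]{zzl}. (Kallummil and Kalyani~\cite{kk} remove the need to know the noise level for a different, greedy, algorithm.) The original proof approximates each residual projection by a multiple of the identity, compares order statistics, bounds a scale estimate from both sides, and takes a union bound over iterations. We compare every fit with the fit on the clean points, using the case-deletion identity of regression diagnostics~\cite{cook}. The identity measures the influence of the undetected bugs by the largest residual, which is the very quantity that the stopping test controls. That influence can then be absorbed into the left side of the test, however large the bugs are.

Section~\ref{sec:formu} sets up the model. Sections~\ref{sec:supp} and~\ref{sec:tune} state the results on support recovery and on tuning, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

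\textbf{Notation:} For a matrix $A$, the symbols $\|A\|_2$, $\|A\|_\infty$, and $\|A\|_{\max}$ stand for the spectral norm, the largest absolute row sum, and the largest absolute entry. The orthogonal projection onto its column space is $P_A$, and $P_A^\perp = I - P_A$. The least eigenvalue is $\Lambda_{\min}$, and $\preceq$ is the semidefinite order. We set $[n] = \{1, \dots, n\}$ and $\ell = \sqrt{\log 2n}$.

\section{PROBLEM FORMULATION}
\label{sec:formu}

The two pools are
\[
y = X\beta^* + \gs + \epsilon \in \real^n, \qquad \widetilde{y} = \widetilde{X}\beta^* + \widetilde{\epsilon} \in \real^m,
\]
where $X \in \real^{n \times p}$ has rows $x_i^\top$ and full column rank. The bugs are indexed by $T = \supp(\gs)$ and the clean points by $U = [n] \setminus T$. Let $t = |T|$ and $c_t = t/n$, and let $X_S$ consist of the rows of $X$ in $S$. We regard $X$, $\widetilde{X}$, and $\gs$ as fixed; a random design independent of the noise is handled by conditioning. The $\epsilon_i$ are i.i.d.\ and sub-Gaussian with parameter $\sigma^2$, meaning that $\mathbb{E}e^{s\epsilon_i} \le e^{s^2\sigma^2/2}$ for all real $s$.

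\paragraph{Goal:} We seek an estimator with $\supp(\gh) = T$ (\emph{exact support recovery}), or at least $\supp(\gh) \subseteq T$ (\emph{subset support recovery}).

\paragraph{Lasso Formulation:} Fix a weight $\eta > 0$. Form $X'$, $y'$, and $\epsilon'$ by stacking $X$, $y$, and $\epsilon$ above $\sqrt{\eta n/m}$ times $\widetilde{X}$, $\widetilde{y}$, and $\widetilde{\epsilon}$. Let $A$ consist of the first $n$ columns of $P_{X'}^\perp$, and let $A_T$ and $A_U$ consist of the \emph{columns} of $A$ in $T$ and $U$. The estimator of~\cite{zzl} is
\begin{equation}
\label{eq:lasso}
\gh \in \arg\min_{\gamma \in \real^n} \Big\{\frac{1}{2n}\|P_{X'}^\perp y' - A\gamma\|_2^2 + \lambda\|\gamma\|_1\Big\}, \qquad \lambda > 0.
\end{equation}

\section{SUPPORT RECOVERY}
\label{sec:supp}

This section is deterministic. Since $A^\top A$ is the leading $n \times n$ block of $P_{X'}^\perp$, the following are exactly Assumptions 1--3 of~\cite{zzl}.

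\begin{assumption}[Minimum Eigenvalue]
\label{as:eig}
The matrix $A_T^\top A_T$ is positive definite.
\end{assumption}

\begin{assumption}[Mutual Incoherence]
\label{as:inc}
For some $\alpha' \in [0,1)$, we have $\|A_U^\top A_T(A_T^\top A_T)^{-1}\|_\infty \le \alpha'$.
\end{assumption}

\begin{assumption}[Gamma-Min]
\label{as:min}
We have
\[
\min_{i \in T}|\gs_i| > G'(\lambda) := \|(A_T^\top A_T)^{-1}A_T^\top\epsilon'\|_\infty + n\lambda\|(A_T^\top A_T)^{-1}\|_\infty.
\]
\end{assumption}

Define
\[
\lambda^* = \frac{2}{n(1-\alpha')}\|A_U^\top P_{A_T}^\perp\epsilon'\|_\infty.
\]
Theorems 2 and 3 of~\cite{zzl} are the case $\lambda \ge \lambda^*$ of the next two results, which we prove in Appendix~\ref{app:supp}.

\begin{theorem}[Subset support recovery]
\label{thm:subset}
Let Assumptions~\ref{as:eig} and~\ref{as:inc} hold, and let $\lambda > \lambda^*/2$. Then problem~\eqref{eq:lasso} has exactly one solution $\gh$. It satisfies $\supp(\gh) \subseteq T$ and $\|\gh - \gs\|_\infty \le G'(\lambda)$.
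\end{theorem}

\begin{theorem}[Exact support recovery]
\label{thm:exact}
If Assumption~\ref{as:min} holds as well, then $\supp(\gh) = T$.
\end{theorem}

\section{TUNING PARAMETER SELECTION}
\label{sec:tune}

The value $\lambda^*$ is not observable. Algorithm~\ref{alg}, due to Zhang et al.~\cite{zzl}, discards the flagged points and refits by least squares. It halves $\lambda$ until the largest residual is comparable to the median one.

\subsection{Algorithm and Theoretical Guarantees}

\begin{algorithm}[ht]
\caption{The halving rule of~\cite{zzl}, with inputs $\lambda_u, \cb > 0$}
\label{alg}
\begin{algorithmic}[1]
\For{$\lambda = \lambda_u,\ \lambda_u/2,\ \lambda_u/4, \dots$}
\State Solve~\eqref{eq:lasso}, and retain the set $S = [n] \setminus \supp(\gh)$.
\State Compute $\rho = P_{X_S}^\perp y_S$ and $\kappa = \frac{5\ell}{2\cb} \cdot \frac{|S|}{|S|-p}$.
\State If $\|\rho\|_\infty \le \kappa \cdot \med_{i \in S}|\rho_i|$, stop and return $\lambda$ and $\gh$.
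\EndFor
\end{algorithmic}
\end{algorithm}

As in the analysis in~\cite{zzl}, the output is the value of $\lambda$ that passed the test. Fix a constant $\nu > 0$ with $\nu + c_t < \frac12$, and let $c_\nu$ and $C_\nu$ satisfy
\[
\mprob[|\epsilon_i| \le c_\nu\sigma] = \nu = \mprob[|\epsilon_i| \ge C_\nu\sigma].
\]
The stopping test will depend on the design only through the leverages relative to the clean points. These are the diagonal entries of
\[
H = X(X_U^\top X_U)^{-1}X^\top.
\]
Fix also a slack $\theta \in [0, \frac12 - c_t - \nu)$. The reader may take $\theta = 0$, in which case the minimum below equals $h$.

\begin{assumption}[Leverage]
\label{as:lev}
The matrix $X_U^\top X_U$ is invertible. Every point $i$ retained in an iteration with $\lambda \ge \lambda^*$ has $H_{ii} \le h$, where
\begin{equation}
\label{eq:lev}
\sqrt{h} \le \frac{c_\nu}{20\ell}, \qquad th \le \frac15, \qquad t\min\bigg\{h, \sqrt{\frac{h}{\theta n}}\bigg\} \le \frac{\cb}{8\ell}.
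\end{equation}
\end{assumption}

Here, as in~\cite{zzl}, some hypotheses involve the noise, through $\lambda^*$, $G'$, or the retained sets. A statement made ``with probability $1-\delta$'' means that on an event of that probability, the hypotheses imply the conclusion.

\begin{theorem}
\label{thm:tune}
Let $\cb < c_\nu$ and $\lambda_u \ge \lambda^* > 0$. Suppose that Assumptions~\ref{as:eig}, \ref{as:inc}, and~\ref{as:lev} hold, and that
\begin{equation}
\label{eq:signal}
\min_{i \in T}|\gs_i| > \max\Big\{G'(2\lambda^*),\ \frac54\,\ell\,\frac{c_\nu + 5C_\nu}{\cb}\,\sigma\Big\}.
\end{equation}
Then, with probability at least
\[
1 - \frac1n - 2\exp\Big(-2\big(\tfrac12 - c_t - \nu - \theta\big)^2 n\Big),
\]
Algorithm~\ref{alg} stops within $K = \max\{1, \lceil\log_2(\lambda_u/\lambda^*)\rceil\}$ iterations and its output satisfies $\supp(\gh) = T$.
\end{theorem}

For leverages of order $(p + \log n)/n$ and $\theta = 0$, condition~\eqref{eq:lev} asks for
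\[
n \gtrsim \frac{(p + \log n)\log n}{c_\nu^2} \qquad \text{and} \qquad t \lesssim \frac{\cb\,n}{(p + \log n)\sqrt{\log n}}.
\]
The bound on $t$ is already implied by the hypotheses of~\cite{zzl}; see~\eqref{eq:sparse} below. Two limitations noted in that paper, the requirement $n = \Omega(p^2)$ and an upper bound on $\|\gs\|_\infty$, are absent.

\subsection{Recovering the Original Statement}

Theorem 7 of~\cite{zzl} uses the following condition, in which $c$ is a constant whose value is left unspecified.

\begin{assumption}[Assumption 4 of~\cite{zzl}]
\label{as:orig}
For some positive definite $\Sigma$, every set $S$ retained by Algorithm~\ref{alg} satisfies
\[
\Big\|\frac{X_S\Sigma^{-1}X_S^\top}{p} - I\Big\|_{\max} \le c\max\bigg\{\sqrt{\frac{\log|S|}{p}}, \frac{\log|S|}{p}\bigg\}, \qquad \Big\|\frac{X_S^\top X_S}{|S|} - \Sigma\Big\|_2 \le \frac{\Lambda_{\min}(\Sigma)}{2}.
\]
\end{assumption}

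\begin{corollary}[Theorem 7 of~\cite{zzl}]
\label{cor:orig}
There is a constant $C$, depending only on the constants $c$ and $\nu$, and absolute if $c \le 6$, with the following property. In Theorem~\ref{thm:tune}, replace Assumption~\ref{as:lev} by Assumption~\ref{as:orig} together with
\begin{align}
n &\ge \max\bigg\{\Big[\frac{24}{c_\nu}\Big]^{\frac{1}{c_n}}, \Big[\frac{C\log 2n}{1-c_t}(p^2 + \log^2 n)\Big]^{\frac{1}{1-2c_n}}\bigg\}, \label{eq:size} \\
t\,\|\gs\|_\infty &\le \frac{\sqrt{C}\,c_\nu}{16\sqrt2}\sqrt{1-c_t}\sqrt{\log 2n}\; n^{1/2+c_n}\sigma, \label{eq:upper}
\end{align}
for some $c_n \in (0, \frac12)$. Then the conclusion holds with probability at least $1 - \frac2n - 2\exp(-2(\frac12 - c_t - \nu)^2n)$.
\end{corollary}

The failure probability in~\cite{zzl} is $\frac{3}{n-t} + 2\exp(-2(\frac12 - c_t - \nu)^2n)$ multiplied by the number of iterations, so ours is smaller. That number is written there as $\log_2(\lambda_u/\lambda^*)$, and we have rounded it up to a positive integer. The further hypothesis $\min_{i \in T}|\gs_i| > 4\ell\sigma$ made there is not needed.

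\begin{remark}
\label{rem:C}
In~\cite{zzl}, the constant $C$ is called absolute. For large $c$ it must in fact depend on $\nu$, as the example in Appendix~\ref{app:example} shows. The discrepancy comes from step (ii) in the proof of Lemma 9 of~\cite{zzl}, which omits the constant of Lemma 7. One may instead restore that constant. If $c > 6$ and the right side of~\eqref{eq:upper} is multiplied by $7/(1+c)$, our proof gives the corollary with $C$ independent of $\nu$.
\end{remark}

\begin{remark}
The retained sets depend on the noise, so a tail bound for a fixed $S$, as used in~\cite[Lemmas 9 and 12]{zzl}, does not directly apply to them. The event in our proof does not involve $S$.
\end{remark}

\section{CONCLUSION}
\label{sec:conc}

The recovery guarantees for Lasso-based debugging rest on two elementary facts. Moving mass onto the true support lowers the objective, and undetected bugs shift the residuals by only a small fraction of the largest residual. Neither the stopping test nor its analysis uses the trusted pool. It would be interesting to know whether a test that does can tolerate more bugs than~\eqref{eq:lev} allows.

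\appendix

\section{Appendix for Section~\ref{sec:supp}}
\label{app:supp}

\begin{proof}[Proof of Theorem~\ref{thm:subset}]
Let $r(\gamma) = \epsilon' + A(\gs - \gamma)$. This vector is the orthogonal sum of $P_{X'}^\perp y' - A\gamma$ and $P_{X'}\epsilon'$. Hence~\eqref{eq:lasso} amounts to minimizing
\[
F(\gamma) = \tfrac12\|r(\gamma)\|_2^2 + n\lambda\|\gamma\|_1,
\]
and a minimizer exists because $F$ is continuous and coercive. Regress the clean columns on the buggy ones:
\[
A_U = A_TW + Z, \qquad W = (A_T^\top A_T)^{-1}A_T^\top A_U, \qquad Z = P_{A_T}^\perp A_U.
\]
Given any $\gamma$, put $u = \gamma_U$, and define $\bar\gamma$ by $\bar\gamma_T = \gamma_T + Wu$ and $\bar\gamma_U = 0$. By Assumption~\ref{as:inc}, the columns of $W$ have $\ell_1$-norm at most $\alpha'$, so $\|\gamma\|_1 - \|\bar\gamma\|_1 \ge (1-\alpha')\|u\|_1$. Also $r(\gamma) = r(\bar\gamma) - Zu$, and $Z^\top r(\bar\gamma) = Z^\top\epsilon'$ because $Z^\top A_T = 0$. Expanding the square and dropping $\frac12\|Zu\|_2^2$ gives
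\[
F(\gamma) - F(\bar\gamma) \ge -u^\top Z^\top\epsilon' + n\lambda(1-\alpha')\|u\|_1 \ge n(1-\alpha')\Big(\lambda - \frac{\lambda^*}{2}\Big)\|u\|_1.
\]
So every minimizer is supported in $T$. On such vectors $F$ is strictly convex by Assumption~\ref{as:eig}, and the minimizer $\gh$ is therefore unique.

Each entry of $A_T^\top r(\gh)$ is at most $n\lambda$ in absolute value, since otherwise a small change in that coordinate would lower $F$. The error bound now follows from
\[
\gh_T - \gs_T = (A_T^\top A_T)^{-1}\big(A_T^\top\epsilon' - A_T^\top r(\gh)\big). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For $i \in T$, we have $|\gh_i| \ge |\gs_i| - G'(\lambda) > 0$.
\end{proof}

\section{Proofs for Section~\ref{sec:tune}}
\label{app:tune}

We rescale so that $\sigma = 1$. A sub-Gaussian variable $\xi$ with parameter $s^2$ has variance at most $s^2$ and satisfies $\mprob[|\xi| > as] \le 2e^{-a^2/2}$. Hoeffding's inequality~\cite{hoeffding} states that a sum of $n$ independent indicators exceeds its mean by $\delta n$ or more with probability at most $e^{-2\delta^2n}$. Since $\nu < \frac12$, we have $c_\nu < C_\nu$, and Chebyshev's inequality gives $c_\nu < \sqrt2 < 2\ell$.

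\subsection{Proof of Theorem~\ref{thm:tune}}

\paragraph{One event for the noise:}
Let $d_i = \sum_{j \in U}H_{ij}\epsilon_j$. From the definition of $H$,
\begin{equation}
\label{eq:H}
\sum_{j \in U}H_{ij}^2 = H_{ii}, \qquad H_{ij}^2 \le H_{ii}H_{jj}, \qquad \sum_{i \in U}H_{ii} = p.
\end{equation}
In particular, $d_i$ is sub-Gaussian with parameter $H_{ii}$. We work on the event that
\begin{itemize}
\item[(a)] $|\epsilon_i| \le 2\ell$ and $|d_i| \le 2\ell\sqrt{H_{ii}}$ for all $i \in [n]$;
\item[(b)] each of the sets $\{i : |\epsilon_i| \le c_\nu\}$ and $\{i : |\epsilon_i| \ge C_\nu\}$ has fewer than $\frac n2 - t - \theta n$ elements.
\end{itemize}
Part (a) fails with probability at most $2n \cdot 2e^{-2\ell^2} = 1/n$. By Hoeffding's inequality, part (b) fails with probability at most $2\exp(-2(\frac12 - c_t - \nu - \theta)^2n)$. The rest of the proof is deterministic.

\paragraph{One identity for the residuals:}
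Consider an iteration with $\lambda \ge \lambda^*$. By Theorem~\ref{thm:subset}, the retained set is $S = U \cup B$ for some $B \subseteq T$. Write the least squares fit on $S$ as $\beta^* + v$, so that $\rho_i = \gs_i + \epsilon_i - x_i^\top v$. The normal equations $X_S^\top\rho = 0$ read $X_U^\top X_Uv = X_U^\top\epsilon_U + X_B^\top\rho_B$. Therefore
\begin{equation}
\label{eq:id}
\rho_i = \gs_i + \epsilon_i - d_i - w_i, \qquad w_i = \sum_{j \in B}H_{ij}\rho_j \qquad (i \in S).
\end{equation}
Let $R = \|\rho\|_\infty$. By (a), \eqref{eq:lev}, and~\eqref{eq:H}, for all $i \in S$ we have
\begin{equation}
\label{eq:bounds}
|d_i| \le 0.1c_\nu, \qquad |\epsilon_i - d_i| \le 2.2\ell, \qquad |w_i| \le thR, \qquad \|w_U\|_2 \le t\sqrt{h}\,R.
\end{equation}
Moreover $p \le h|S| \le |S|/100$, so $\frac{5\ell}{2\cb} \le \kappa \le \frac{8\ell}{3\cb}$.

\paragraph{The test passes if no bug remains:}
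If $B = \emptyset$, then $\rho_i = \epsilon_i - d_i$, so $R \le 2.2\ell$. By (b), fewer than $\frac n2 - t \le \frac{|S|}{2}$ indices have $|\epsilon_i| \le c_\nu$. Thus $\med|\rho_i| \ge 0.9c_\nu$, and $\kappa \cdot \med|\rho_i| \ge 2.25\ell > R$.

\paragraph{The test fails if a bug remains:}
Let $j \in B$, and suppose that the test passes. By~\eqref{eq:lev} and~\eqref{eq:bounds}, either $\|w_U\|_\infty \le \frac{\cb R}{8\ell}$ or $\|w_U\|_2^2 \le \theta n(\frac{\cb R}{8\ell})^2$. In both cases, at most $\theta n$ indices $i \in U$ have $|w_i| > \frac{\cb R}{8\ell}$. Set these aside, together with $B$ and the indices with $|\epsilon_i| \ge C_\nu$. By (b), the number set aside is less than
\[
\theta n + |B| + \Big(\frac n2 - t - \theta n\Big) = |S| - \frac n2 \le \frac{|S|}{2}.
\]
Applying~\eqref{eq:id} to the remaining indices bounds the median, and the test yields
\[
R \le \frac{8\ell}{3\cb}\Big(C_\nu + 0.1c_\nu + \frac{\cb R}{8\ell}\Big), \qquad \text{that is,} \qquad R \le \frac{4\ell}{\cb}(C_\nu + 0.1c_\nu).
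\]
Now apply~\eqref{eq:id} at $j$. Since $th \le \frac15$ and $\cb < c_\nu < C_\nu$,
\[
|\gs_j| \le 1.2R + 2.2\ell \le \frac{\ell}{\cb}(4.8C_\nu + 2.68c_\nu) \le \frac{\ell}{\cb}(6.25C_\nu + 1.25c_\nu).
\]
This contradicts~\eqref{eq:signal}.

\paragraph{Algorithm~\ref{alg} stops with the correct support:}
As long as $\lambda \ge \lambda^*$, the test passes if and only if $\supp(\gh) = T$. The $K^{\text{th}}$ value of $\lambda$ lies in $[\lambda^*, 2\lambda^*]$. If the algorithm reaches it, then $\supp(\gh) = T$ by Theorem~\ref{thm:exact}, because $G'(\lambda) \le G'(2\lambda^*)$. \qed

\subsection{Proof of Corollary~\ref{cor:orig}}

We only have to check Assumption~\ref{as:lev}. Let $N = n - t$, $q = (p^2 + \log^2 n)^{1/2}$, $c_1 = 3(1+c)$, and $h = c_1q/N$. Condition~\eqref{eq:size} says that
\begin{equation}
\label{eq:size2}
n^{c_n} \ge 24/c_\nu \qquad \text{and} \qquad \sqrt{C}\,\ell q\,n^{c_n} \le \sqrt{N}.
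\end{equation}
So a large $C$ forces $n$ to be large. As $q \ge 1$, we also get $\ell^2h \le c_1c_\nu^2/(576C)$, which gives the first part of~\eqref{eq:lev} when $C \ge c_1$. Next, \eqref{eq:signal}, \eqref{eq:upper}, and~\eqref{eq:size2} give $7.5\,t\ell c_\nu/\cb \le t\|\gs\|_\infty \le c_\nu N/(16\sqrt2\,q)$. Hence
\begin{equation}
\label{eq:sparse}
c_t \le \frac{tq}{N} \le \frac{\cb}{168\ell}, \qquad \text{and so} \qquad th \le \frac{c_1}{21} \cdot \frac{\cb}{8\ell}.
\end{equation}
Since $\cb < \sqrt2$, we have $th \le \frac15$ once $n$ is large in terms of $c$.

A set $S$ retained at $\lambda \ge \lambda^*$ contains $U$ by Theorem~\ref{thm:subset}. Assumption~\ref{as:orig} gives $X_S^\top X_S \succeq N\Sigma/2$ and $x_i^\top\Sigma^{-1}x_i \le (1+c)q = Nh/3$ for $i \in S$. The latter implies $x_ix_i^\top \preceq (Nh/3)\Sigma$. Removing at most $t$ rows leaves
\[
X_U^\top X_U \succeq \Big(\frac12 - \frac{th}{3}\Big)N\Sigma \succeq \frac N3\Sigma.
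\]
So $X_U^\top X_U$ is invertible, and $H_{ii} \le h$ for $i \in S$.

It remains to check the last part of~\eqref{eq:lev}. If $c \le 6$, it follows from~\eqref{eq:sparse} with $\theta = 0$. The same is true of the variant in Remark~\ref{rem:C}, which gains a factor $21/c_1$ in~\eqref{eq:sparse}. Otherwise take $\theta = (\frac12 - \nu)/3$, and take $C$ so large that $\theta\log n \ge c_1$, $c_t \le \theta$, and $2e^{-2\theta^2n} \le 1/n$. Then $\theta nh \ge \theta c_1\log n \ge c_1^2$, so
\[
t\sqrt{\frac{h}{\theta n}} = \frac{th}{\sqrt{\theta nh}} \le \frac{th}{c_1} \le \frac{\cb}{8\ell}.
\]
In this case $\frac12 - c_t - \nu - \theta \ge \theta$, so the failure probability in Theorem~\ref{thm:tune} is at most $2/n$. \qed

\subsection{Example for Remark~\ref{rem:C}}
\label{app:example}

This example is not used in the proofs above. Fix $c \ge 700$ and any $C > 0$, and let $n \to \infty$. We show that Corollary~\ref{cor:orig} fails with this $C$ for some $\nu$, even with the weaker probability bound of~\cite{zzl}.

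Take $p = 1$ and $\widetilde{X} = 0$, and set
\[
k = \Big\lceil\frac{n}{c\log n}\Big\rceil, \qquad f = \frac kn, \qquad g = 50\ell, \qquad t = \Big\lceil\frac{3k}{g}\Big\rceil, \qquad \nu = \frac12 - \frac f4.
\]
Let $x_i = f^{-1/2}\mathbf{1}\{i \le k\}$ and $\gs_i = g\mathbf{1}\{i \le t\}$. Let $\epsilon_i$ be symmetric, with $|\epsilon_i|$ equal to $0.1$, $0.2$, and $1$ with probabilities $\nu$, $1 - 2\nu$, and $\nu$. We may take $\sigma = 1$, $c_\nu = 0.1$, $C_\nu = 0.3$, $\cb = 0.05$, and $\lambda_u = g/n$.

\emph{The algorithm fails.} Let $\rho = P_X^\perp y$. For $i > k$, we have $\rho_i = \epsilon_i$. For $i \le k$, the residual $\rho_i$ is within $2$ of $\gs_i - tg/k$, so $1 \le |\rho_i| < g$. Since $\|A^\top y'\|_\infty = \|\rho\|_\infty < n\lambda_u$, the first iteration gives $\gh = 0$. The expected fraction of indices with $|\rho_i| \ge 1$ is $f + (1-f)\nu \ge \frac12 + \frac f4$, and $f^2n \to \infty$. So with probability tending to one, the median is at least $1$. As $\kappa \ge g$, the algorithm then stops without flagging any bug.

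\emph{The hypotheses hold.} On that event the only retained set is $[n]$, which satisfies Assumption~\ref{as:orig} with $\Sigma = 1$. We have $(A_T^\top A_T)^{-1} = I + \mathbf{1}\mathbf{1}^\top/(k-t)$ and $\alpha' = t/(k-t) \to 0$. The vector $A_U^\top P_{A_T}^\perp\epsilon' = P_{X_U}^\perp\epsilon_U$ has $\ell_\infty$-norm in $[0.1, 2]$. Hence, for large $n$, we have $0.2 \le n\lambda^* \le 5$ and $G'(2\lambda^*) \le 13$. The other bound in~\eqref{eq:signal} is $40\ell < g$. Choose $c_n$ to make the second part of~\eqref{eq:size2} an equality. For large $n$ we have $c_n \in (0, \frac12)$, and the first part holds. Condition~\eqref{eq:upper} becomes $tg \le N/(160\sqrt2\,q)$. It holds because $tg \sim 3n/(c\log n)$ and $c > 480\sqrt2$.

Finally, $K = O(\log\log n)$ and $\frac12 - c_t - \nu \sim f/4$, so the asserted probability of success would tend to one.

\end{document}
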